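\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Complexity of Parameter-Free FISTA by a Telescoping Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free-FISTA is a restarted version of FISTA with backtracking, due to Aujol, Calatroni, Dossal, Labarri\`ere and Rondepierre. Their main theorem gives an explicit bound of order $\sqrt{L/\mu}\,\log(1/\varepsilon)$ on its number of iterations, although the method knows neither the smoothness constant $L$ nor the quadratic growth constant $\mu$. We give a short, self-contained proof of this theorem. The quotients that appear in a single doubling test have a telescoping product, and this alone limits how often a run length can be repeated. Everything needed about the inner iterations comes from one energy inequality. The resulting bound is smaller than the original one, and it holds for restart constants $C>2/\sqrt\rho$ instead of $C>4/\sqrt\rho$, where $\rho$ is the backtracking factor.
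\end{abstract}

\section{Introduction}

The algorithm FISTA of Beck and Teboulle \cite{BT} solves convex problems
\begin{equation}\label{eq:problem}
\min_{x\in\R^N}\ F(x):=f(x)+h(x),
\end{equation}
in which $\nabla f$ is $L$-Lipschitz and $h$ is handled through its proximal operator. Its error after $n$ steps is $\mathcal O(1/n^2)$. If $F$ grows quadratically away from its minimizers, with constant $\mu$, then restarting at a suitable period of order $\sqrt{L/\mu}$ gives an accelerated linear rate \cite{NNG}.

Much work has gone into removing the need to know these constants. Backtracking takes care of $L$, either with decreasing step-sizes \cite{BT} or with step-sizes that may also grow \cite{Nes,SGB,CC}. For $\mu$ there are heuristic restart tests \cite{OC}, schemes that correct a rough guess \cite{FQ}, grid searches \cite{RA}, and rules that lengthen the runs according to the observed values of $F$ \cite{AKL19,AKL23,ADLR}. Aujol, Calatroni, Dossal, Labarri\`ere and Rondepierre \cite{Free} combined the doubling rule of \cite{ADLR} with the backtracking of \cite{SGB,CC}. They called the result Free-FISTA and proved an explicit complexity bound for it \cite[Theorem~2]{Free}.\footnote{All references to \cite{Free} are to the arXiv version of July 2023.} Later parameter-free results such as \cite{SM,WG,ZY} concern other algorithms, and we know of no other proof of this bound.

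The proof in \cite{Free} has the same outline as that of Alamo, Krupa and Limon \cite{AKL23}: the run lengths are bounded, they cannot stagnate for long, and so their sum is controlled by a geometric series. Most of the work goes into the second claim. One inequality is extracted from each test in a stretch without doubling. These inequalities are converted into a recursion on the successive decreases of $F$, with a separate recursion for the first test, and the recursion is iterated until the stopping criterion is met. For the inner iterations, the proof imports the rate theorem of \cite{CC} and adds a second Lyapunov function to show that a run does not increase $F$.

\medskip

In this paper we keep the outline and replace its main step by one identity. The test performed at the $j$-th restart point $r_j$ involves all the quotients
\begin{equation}\label{eq:q}
q_{i,j}:=\frac{F(r_{i-1})-F(r_j)}{F(r_i)-F(r_j)},\qquad 1\le i<j,
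\end{equation}
and the denominator of each is the numerator of the next. It is therefore enough to look at the \emph{last} test of a stretch and to multiply its quotients. No recursion is needed, and the contraction factor improves from $C^2\rho/4-1$ to $C^2\rho/4$.

For the inner iterations we use only the classical energy of \cite{BT,SGB,CC}, with the comparison point left free as in \cite{Tseng,Nes}. One choice of this point gives the rate, and another shows that a run does not increase $F$. The complete proof occupies Sections~\ref{sec:p1}--\ref{sec:p3} and quotes no convergence result.

\section{Preliminaries and notations}

As in \cite{Free}, we say that $F=f+h$ satisfies $\mathcal H_L$ if $f:\R^N\to\R$ is convex with $L$-Lipschitz gradient, $h:\R^N\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $X^*:=\argmin F$ is not empty. We write $F^*:=\min F$.

\begin{definition}[Quadratic growth]
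The function $F$ satisfies $\mathcal G^2_\mu$, with $\mu>0$, if $\frac\mu2 d(x,X^*)^2\le F(x)-F^*$ for all $x\in\R^N$. We then set $\kappa:=\mu/L$.
\end{definition}

For $\tau>0$, the Forward-Backward map and the composite gradient mapping are
\[
T_\tau(y):=\prox_{\tau h}\bigl(y-\tau\nabla f(y)\bigr),\qquad g_\tau(y):=\frac{y-T_\tau(y)}{\tau}.
\]
Thus $T_\tau(y)$ is the minimizer of
\[
Q_{\tau,y}(u):=f(y)+\langle\nabla f(y),u-y\rangle+h(u)+\frac{\|u-y\|^2}{2\tau}.
\]

\begin{definition}[Admissible step-size]
A step-size $\tau$ is admissible at $y$ if $y^+=T_\tau(y)$ satisfies
\[
f(y^+)-f(y)-\langle\nabla f(y),y^+-y\rangle\le\frac{\|y^+-y\|^2}{2\tau},\quad\text{that is,}\quad F(y^+)\le Q_{\tau,y}(y^+).
\]
\end{definition}

Since $\nabla f$ is $L$-Lipschitz, every $\tau\le 1/L$ is admissible at every point. The following inequality is standard \cite{BT}.

\begin{lemma}\label{lem:descent}
If $\tau$ is admissible at $y$ and $y^+=T_\tau(y)$, then for all $u\in\dom F$,
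\[
2\tau\bigl(F(y^+)-F(u)\bigr)+\|y^+-u\|^2\le\|y-u\|^2 .
\]
\end{lemma}

\begin{proof}
The function $Q_{\tau,y}$ is $\frac1\tau$-strongly convex with minimizer $y^+$, and $f$ is convex. Hence
$F(y^+)+\frac1{2\tau}\|y^+-u\|^2\le Q_{\tau,y}(u)\le F(u)+\frac1{2\tau}\|y-u\|^2$.
\end{proof}

\section{Free-FISTA}

We recall the inner and outer loops of the method of \cite{Free} and then state the results. The proofs are in Appendix~\ref{sec:proofs}. The inputs are a point $r_0$, numbers $\rho\in(0,1)$ and $\delta\in(0,1]$, and positive numbers $L_0$, $L_{min}$, $C$, $\varepsilon$. We take $r_0\in\dom F$, since otherwise the bounds are infinite.

\subsection{Adaptive backtracking}

The inner loop is Algorithm~\ref{alg:inner}. Its listing in \cite{Free} sets $t_0=1$, whereas the rate quoted there from \cite{CC} is the one for $t_1=1$, that is, for $t_0=0$. We treat both values together.

\begin{algorithm}[H]
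\caption{FISTA with adaptive backtracking}\label{alg:inner}
\textbf{Input:} $x_0\in\dom F$, an integer $n$, $\tau_0>0$ and $t_0\in\{0,1\}$. Set $x_{-1}=x_0$.

\textbf{For} $k=0,\dots,n$: try $\tau_{k+1}=\rho^i\min\{\tau_k/\delta,\,1/L_{min}\}$ for $i=0,1,\dots$, with
\[
t_{k+1}=\frac12+\sqrt{\frac14+\frac{\tau_k}{\tau_{k+1}}t_k^2},\qquad
y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),
\]
until $\tau_{k+1}$ is admissible at $y_{k+1}$. Then set $x_{k+1}=T_{\tau_{k+1}}(y_{k+1})$.

\textbf{Output:} $(x_{n+1},1/\tau_{n+1})$.
\end{algorithm}

\begin{proposition}\label{prop:energy}
Let $F$ satisfy $\mathcal H_L$, and put $z_k:=x_k+(t_k-1)(x_k-x_{k-1})$. For every $x\in\dom F$, the energy
\[
E_k(x):=2\tau_kt_k^2\bigl(F(x_k)-F(x)\bigr)+\|z_k-x\|^2
\]
is non-increasing along Algorithm~\ref{alg:inner}.
\end{proposition}

\subsection{Adaptive restarting}

We call \emph{run $j$} the call of Algorithm~\ref{alg:inner} that produces $r_{j+1}$, and we call its parameter $n=n_j$ the \emph{length} of the run. The lengths are governed by the following estimate of $\kappa$, built from the quotients \eqref{eq:q}:
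\begin{equation}\label{eq:kappa}
\kappa_j:=\min_{1\le i<j}\ \frac{4\,q_{i,j}}{\rho\,(n_{i-1}+1)^2},\qquad j\ge2 .
\end{equation}
A quotient with zero denominator is read as $+\infty$. By Lemma~\ref{lem:run}(i) below, this occurs only after an exact minimizer has been found.

\begin{algorithm}[H]
\caption{Free-FISTA \cite[Algorithm~3]{Free}}\label{alg:free}
Set $n_0=n_1=\lfloor 2C\rfloor$.

\emph{Run $0$:} obtain $(r_1,L_1)$ from Algorithm~\ref{alg:inner} with $x_0=r_0$, $n=n_0$, $\tau_0=1/L_0$.

\textbf{For} $j=1,2,\dots$:
\begin{enumerate}
\item If $j\ge2$, set $n_j=2n_{j-1}$ when $n_{j-1}\le C/\sqrt{\kappa_j}$, and $n_j=n_{j-1}$ otherwise.
\item Let $1/L_j^+$ be the first of the step-sizes $\rho^i/L_j$, $i=0,1,\dots$, that is admissible at $r_j$. Set $r_j^+=T_{1/L_j^+}(r_j)$ and $G_j=g_{1/L_j^+}(r_j)$.
\item If $j\ge2$ and $\|G_j\|\le\varepsilon$, stop and return $r_j^+$.
\item \emph{Run $j$:} obtain $(r_{j+1},L_{j+1})$ from Algorithm~\ref{alg:inner} with $x_0=r_j^+$, $n=n_j$, $\tau_0=1/L_j^+$.
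\end{enumerate}
\end{algorithm}

We work under three standing conventions:
\begin{enumerate}
\item[(S1)] $\mu\le L$;
\item[(S2)] $\max\{L_0,L_{min}\}\le L/\rho$;
\item[(S3)] run $0$ uses $t_0=0$, or else $L/\mu\ge\rho(n_0+1)^2/4$.
\end{enumerate}
In all later runs $t_0$ may be $0$ or $1$.

\begin{remark}\label{rem:conv}
These conventions are not listed in \cite[Theorem~2]{Free}, but its proof relies on them. There, (S1) starts the induction for Lemma~4, and (S2) is contained in inequality (3.3) and the requirement $L_{min}<L$. The rate of \cite{CC} for $t_0=0$ is applied there to every run, while (S3) concerns run $0$ only. Section~\ref{sec:examples} shows that the theorem becomes false if any of the three is dropped. Moreover, the algorithm never uses $L$, and $\mathcal H_L$ persists when $L$ is increased. So for arbitrary inputs, and with $t_0=1$ in every run, all the results below hold with $L$ replaced by $\max\{L,\mu,\rho L_0,\rho L_{min},\mu\rho(n_0+1)^2/4\}$.
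\end{remark}

The restart analysis needs only two facts about a run. Both are read off the energy.

\begin{lemma}\label{lem:run}
Let $F$ satisfy $\mathcal H_L$ and $\mathcal G_\mu^2$, assume \textup{(S1)--(S3)}, and put $e_j:=F(r_j)-F^*$. Then for every run $j\ge0$:
\begin{enumerate}
\item[\textup{(i)}] $e_{j+1}\le e_j$, and $e_j-e_{j+1}\ge\dfrac{\rho}{2L}\|G_j\|^2$ if $j\ge1$;
\item[\textup{(ii)}] $e_{j+1}\le\dfrac{4}{\rho\kappa(n_j+1)^2}\,e_j$.
\end{enumerate}
Convention \textup{(S3)} is needed only for \textup{(ii)} with $j=0$.
\end{lemma}

\subsection{Convergence results}

Inequality \eqref{eq:original} below is \cite[Theorem~2]{Free}.

\begin{theorem}\label{thm:main}
Let $F$ satisfy $\mathcal H_L$ and $\mathcal G^2_\mu$, and assume \textup{(S1)--(S3)}. Let $\varepsilon>0$ and $C>2/\sqrt\rho$, so that $a:=C^2\rho/4>1$. Then Algorithm~\ref{alg:free} stops, at an index $j$ with $\|g_{1/L_j^+}(r_j)\|\le\varepsilon$ and
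\begin{equation}\label{eq:new}
\sum_{i=0}^jn_i\le4C\sqrt{\frac L\mu}\ \max\left\{2,\ 1+\log_a\frac{8L(F(r_0)-F^*)}{\rho\varepsilon^2}\right\},
\end{equation}
where $\log_a0=-\infty$. In particular, if $C>4/\sqrt\rho$, then
{\small
\begin{equation}\label{eq:original}
\sum_{i=0}^jn_i\le\frac{4C}{\log\bigl(\frac{C^2\rho}4-1\bigr)}\sqrt{\frac L\mu}
\left(2\log\Bigl(\frac{C^2\rho}4-1\Bigr)+\log\Bigl(1+\frac{16}{C^2\rho-16}\,\frac{2L(F(r_0)-F^*)}{\rho\varepsilon^2}\Bigr)\right).
\end{equation}}
\end{theorem}

The same argument gives \cite[Corollary~1]{Free}, with a larger exponent and with an explicit constant that does not involve $L_{min}$.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main}, run Algorithm~\ref{alg:free} without its stopping test. Then for all $j\ge1$,
\[
F(r_j^+)-F^*\le\frac{16a^2}{\rho\kappa}\,\bigl(F(r_0)-F^*\bigr)\exp\Bigl(-\frac{\log a}{4C}\sqrt\kappa\sum_{i=0}^jn_i\Bigr).
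\]
The path through all the iterates has finite length and converges to a point of $X^*$.
\end{corollary}

The coefficient $\frac{\log a}{4C}$ exceeds $\sqrt\rho/12$ at the value $C\approx6.38/\sqrt\rho$ chosen in \cite{Free}. It is largest at $C=2\mathrm e/\sqrt\rho$, where it equals $\sqrt\rho/(4\mathrm e)$.

\section{Examples}\label{sec:examples}

This section plays no part in the proofs. It shows that \eqref{eq:original} can fail when one of the conventions is removed and the other two are kept. Throughout, $N=1$, $f(x)=x^2/2$, $L=1$, $r_0=1$ and $\delta=1$.

\subsection{A growth constant larger than $L$}

Take $h(x)=(\mu-1)x^2/2$ and let $\mu\to\infty$. The right side of \eqref{eq:original} tends to $0$, and the left side is at least $n_0$.

\subsection{A very small initial step-size}

Take $h=0$, $\mu=1$, $\varepsilon=1/2$ and let $L_0\to\infty$. All step-sizes equal $1/L_0$, and $G_j=r_j$. Any fixed number of iterations moves the iterate by $o(1)$. So the left side of \eqref{eq:original} tends to infinity, while the right side does not depend on $L_0$.

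\subsection{An undamped first run}

Take $h=0$, $\mu=1$, and $t_0=1$ in every run. Fix a large integer $p$. For large integers $n$ and $\ell$, set
\[
\omega=p\pi/n,\qquad C=n/2,\qquad \rho=\tfrac12\sin^2\omega,\qquad L_0=L_{min}=\rho^\ell/2 .
\]
Then $n_0=n$, and $a\to(p\pi)^2/32$ as $n\to\infty$. The first search rejects $2\rho^{-\ell},\dots,2$ and accepts $2\rho=\sin^2\omega$. The step-size never changes afterwards, and $G_j=r_j$.

\emph{Run $0$.} As $\ell\to\infty$ we have $t_1\to\infty$, so the iteration tends to $x_{k+1}=\cos^2\omega\,(2x_k-x_{k-1})$. Its solution is $x_k=\cos^k\omega\,\cos k\omega$, for which $|x_{n+1}|=\cos^{n+2}\omega$. We can therefore choose $\ell=\ell(n)$ so that $e_1/e_0\to1$ as $n\to\infty$.

\emph{The lengths.} Lemma~\ref{lem:run}(ii) still holds for $j\ge1$ and gives $e_2\le e_1/2$. Hence $q_{1,j}\to1$ uniformly in $j\ge2$, and the term $i=1$ of \eqref{eq:kappa} tends to $8/(p\pi)^2$. The other terms are at least $\kappa=1$, by \eqref{eq:each} below. So $C/\sqrt{\kappa_j}=(\pi/\sqrt{32}+o(1))\,pn$ lies in $[pn/2,pn]$ for large $n$. The lengths thus never exceed $2pn$, and they eventually exceed $pn/2$.

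\emph{The later runs.} These are linear in $x_0$, so let $x_0=1$. With the increasing weights $w_k=t_kt_{k-1}^2\sim k^3/8$, the iteration reads
\[
w_k(x_k-x_{k-1})=-\tan^2\omega\ \sum_{i=1}^kw_ix_i ,
\]
and $|x_k|\le1$ because $E_k(x_0)\le0$. The linear interpolants of the points $(k\omega,x_k)$ are therefore equi-Lipschitz on bounded intervals. Every limit $\phi$ as $n\to\infty$ satisfies $\phi(0)=1$ and $s^3\phi'(s)=-\int_0^su^3\phi(u)\,du$. This linear Volterra problem has the unique solution $\phi(s)=2J_1(s)/s$, with $J_1$ the Bessel function (compare \cite{SBC}). Along multiples of $\pi$, the classical asymptotics of $J_1$ give $\phi(s)^2\sim4/(\pi s^3)$. In the limit, each run ends at one of finitely many multiples of $\pi$ in $[p\pi,2p^2\pi]$. Taking first $p$ and then $n$ large, we obtain $|r_{j+1}|\ge p^{-4}|r_j|$ for all $j$.

Now let $\varepsilon\to0$. The left side of \eqref{eq:original} is at least $\bigl(\frac{pn}{8\log p}-o(1)\bigr)\log\frac1\varepsilon$. The right side is $\bigl(\frac{4n}{\log(a-1)}+o(1)\bigr)\log\frac1\varepsilon$, which is smaller once $p>32$ and $a-1\ge p$.

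\appendix
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:energy}}\label{sec:p1}

Write $t=t_{k+1}\ge1$ and $u=(1-\frac1t)x_k+\frac1tx$. By the definitions of $y_{k+1}$ and $z_k$,
\[
t(y_{k+1}-u)=z_k-x,\qquad t(x_{k+1}-u)=z_{k+1}-x .
\]
Apply Lemma~\ref{lem:descent} at $y_{k+1}$, multiply by $t^2$, and use $F(u)\le(1-\frac1t)F(x_k)+\frac1tF(x)$. This gives
\[
E_{k+1}(x)\le2\tau_{k+1}t(t-1)\bigl(F(x_k)-F(x)\bigr)+\|z_k-x\|^2 .
\]
The right side equals $E_k(x)$, because $\tau_{k+1}t(t-1)=\tau_kt_k^2$ by the definition of $t_{k+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:run}}\label{sec:p2}

Every step-size is at least $\rho/L$. Indeed, by (S2) and induction each search starts at a value at least $\rho/L$, and it rejects only values larger than $1/L$. Consider run $j$, and note that $z_0=x_0$.

\smallskip
(i) Take $x=x_0$ in Proposition~\ref{prop:energy}. Since $E_0(x_0)=0$, we get $F(r_{j+1})\le F(x_0)$. This settles the case $j=0$. For $j\ge1$ we have $x_0=r_j^+=T_{\tau_0}(r_j)$, and Lemma~\ref{lem:descent} with $y=u=r_j$ gives
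\[
F(r_j)-F(x_0)\ge\frac{\tau_0}2\|G_j\|^2\ge\frac\rho{2L}\|G_j\|^2 .
\]

(ii) If $j=0$ and $t_0=1$, then the factor in (ii) is at least $1$ by (S3), and (i) suffices. Otherwise let $x^*$ be the projection of $r_j$ onto $X^*$. Then
\begin{equation}\label{eq:start}
E_k(x^*)\le E_0(x^*)\le\|r_j-x^*\|^2\le\frac{2e_j}\mu .
\end{equation}
The middle inequality is an equality for $j=0$. For $j\ge1$ it follows from $t_0\le1$ and Lemma~\ref{lem:descent} with $y=r_j$ and $u=x^*$. Finally, the definition of $t_{k+1}$ gives $\sqrt{\tau_{k+1}}\,t_{k+1}\ge\sqrt{\tau_k}\,t_k+\frac12\sqrt{\tau_{k+1}}$, so that $\tau_kt_k^2\ge\rho k^2/(4L)$. Inserting this in \eqref{eq:start} with $k=n_j+1$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p3}

\emph{Each quotient.} As in \cite{AKL23,Free}, we first bound the lengths. If $q_{i,j}$ is finite, then $e_{i-1}\ge e_i>e_j\ge0$, and Lemma~\ref{lem:run}(ii) gives
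\begin{equation}\label{eq:each}
q_{i,j}=\frac{e_{i-1}-e_j}{e_i-e_j}\ge\frac{e_{i-1}}{e_i}\ge\frac{\rho\kappa(n_{i-1}+1)^2}4 .
\end{equation}
Hence $\kappa_j\ge\kappa$, and only lengths at most $C/\sqrt\kappa$ are ever doubled. Since $n_0\le2C/\sqrt\kappa$ by (S1), every length is at most $2C/\sqrt\kappa$.

\smallskip
\emph{Their product.} Let $j$ be any index reached by the algorithm, and put $\eta=\rho\varepsilon^2/(2L)$. The algorithm has not stopped before $j$, so Lemma~\ref{lem:run}(i) gives
\begin{equation}\label{eq:eta}
e_i-e_{i+1}\ge\eta\qquad(2\le i<j).
\end{equation}
Suppose that a value $n$ occurs $m\ge3$ times among $n_1,\dots,n_j$, say $n_s=\dots=n_l=n$ with $s\ge1$ and $l=s+m-1$. There was no doubling at index $l$, so $\kappa_l>C^2/n^2$. By \eqref{eq:kappa}, this implies $q_{i,l}>a\,(n_{i-1}/n)^2$ for every $i<l$. This lower bound equals $a$ for $s<i<l$, and it is at least $a/4$ for $i=s$. Multiplying, and using \eqref{eq:eta} with $i=l-1\ge2$, we find
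\begin{equation}\label{eq:product}
\frac{a^{m-1}}4<\prod_{i=s}^{l-1}\frac{e_{i-1}-e_l}{e_i-e_l}=\frac{e_{s-1}-e_l}{e_{l-1}-e_l}\le\frac{e_0}\eta .
\end{equation}
So no value occurs more than $M:=\max\{2,\,1+\log_a(4e_0/\eta)\}$ times among $n_1,\dots,n_j$. These values are $n_0,2n_0,4n_0,\dots,n_j$, whose sum is $2n_j-n_0$. Therefore
\begin{equation}\label{eq:sum}
\sum_{i=0}^jn_i\le n_0+M(2n_j-n_0)\le2Mn_j\le\frac{4C}{\sqrt\kappa}\,M .
\end{equation}
This holds at every index reached, and $n_i\ge1$. Hence the algorithm stops, and \eqref{eq:new} holds.

If $C>4/\sqrt\rho$, then $a>4$ and
\[
M=2+\log_a\max\Bigl\{1,\frac4a\,\frac{e_0}\eta\Bigr\}\le2+\log_{a-1}\Bigl(1+\frac4{a-4}\,\frac{e_0}\eta\Bigr).
\]
Since $\frac4{a-4}=\frac{16}{C^2\rho-16}$, this gives \eqref{eq:original}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $i\ge1$, let $x^*$ be the projection of $r_i$ onto $X^*$, and put $\lambda=\rho\kappa/2\le1$. Following a classical argument \cite{Nes}, apply Lemma~\ref{lem:descent} with $y=r_i$ and $u=(1-\lambda)r_i+\lambda x^*$:
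\[
e_{i+1}\le F(r_i^+)-F^*\le(1-\lambda)e_i+\frac{L\lambda^2}{2\rho}\cdot\frac{2e_i}\mu=\Bigl(1-\frac{\rho\kappa}4\Bigr)e_i .
\]
In particular $F(r_j^+)-F^*\le e_j$, and we may assume $e_j>0$. Then \eqref{eq:eta} holds with $\eta=\rho\kappa e_j/4$. Nothing else about $\eta$ was used to derive \eqref{eq:sum}, so
\[
\frac{\sqrt\kappa}{4C}\sum_{i=0}^jn_i\le2+\log_a\frac{16e_0}{\rho\kappa e_j}.
\]
Solving for $e_j$ gives the stated rate.

For the last claim, consider run $j\ge1$ and the projection $x^*$ of $r_j$ onto $X^*$. By \eqref{eq:start}, the points $r_j$ and $z_k$ lie in the ball of radius $\sqrt{2e_j/\mu}$ about $x^*$. So do the points $x_k$, because $x_0=z_0$ and $x_{k+1}$ is a convex combination of $x_k$ and $z_{k+1}$ (compare \cite{FQ}). The path $r_j,x_0,\dots,x_{n_j+1}=r_{j+1}$ thus has length at most $2(n_j+2)\sqrt{2e_j/\mu}$. These bounds are summable, since $n_j\le2C/\sqrt\kappa$ and $e_j$ decays geometrically. The iterates therefore converge, and the limit lies in the closed set $X^*$ because $d(r_j,X^*)\to0$. \qed

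\end{document}
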